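\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the optimality of heavy ball momentum\\ among all algorithms with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy ball momentum solves a least squares problem with condition number $\kappa$ in about $\sqrt\kappa$ passes over the data. This rate is called optimal, but the lower bounds behind that claim restrict what an algorithm may compute from the rows it reads. We remove the restriction. An algorithm may do anything with each batch of rows, provided it carries away $o(d^2)$ bits in total, where $d$ is the number of unknowns. For Gaussian data with small noise, we determine the exact limiting error of the best such algorithm, for every number of iterations and every schedule of batches. When all batches are read at each iteration, the optimum is attained by block Kaczmarz steps with heavy ball momentum. As consequences, no algorithm with subquadratic communication improves on Polyak's factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ over many machines, and solving a high-dimensional linear system in subquadratic memory takes $\Omega(\sqrt\kappa\log(1/\epsilon))$ passes. The analysis rests on a new inequality for the Fisher information in the messages of one batch.
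\end{abstract}

\section{Introduction}

Momentum is the standard way to reduce the number of iterations of a gradient method. The number of iterations matters because data must be moved from storage, or between machines, in each of them. For this reason Bollapragada, Chen and Ward \cite{BCW} asked whether the fast rate of momentum survives minibatching, and proved that it does on quadratics for large enough batches. We study the question underneath theirs: if data movement is the real cost, can \emph{any} method do better than momentum?

For $A\in\R^{n\times d}$ of full column rank and $b\in\R^n$, let $x^*$ solve
\begin{equation}\label{eq:ls}
\min_{x\in\R^d} f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2 ,
\end{equation}
and let $\kappa$ be the condition number of $A^\T A$. Heavy ball momentum \cite{Polyak} is the iteration
\begin{equation}\label{eq:hbm}\tag{HBM}
x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}).
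\end{equation}
With the Chebyshev parameters, which converge to Polyak's, it satisfies
\begin{equation}\label{eq:cheb}
\|x_k-x^*\|\le 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x_0-x^*\|.
\end{equation}
It stores $O(d)$ numbers. At the other extreme, storing $d^2$ numbers lets us form $A^\T A$ and finish in one pass.

There is much room between these extremes. An algorithm that holds a batch of rows can factor it, sketch it, use it to update a preconditioner, or encode it nonlinearly. Lower bounds for gradient oracles do not address these options. The following model allows all of them.

\begin{definition}\label{def:alg}
Split the rows of $(A,b)$ into $M$ batches $(A_i,b_i)$ of $B$ rows each. A \emph{schedule} is a sequence of sets $S_1,\dots,S_k\subseteq\{1,\dots,M\}$. At iteration $t$ of a \emph{batch algorithm}, each batch $i\in S_t$ emits a message of prescribed length. The message is an arbitrary measurable function of $(A_i,b_i)$ and of all messages from earlier iterations. The \emph{transcript} $\Pi$ is the list of messages, and $C$ is its length in bits. The output $\hat x$ is an arbitrary function of $\Pi$. All these functions may depend on a shared random seed.
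\end{definition}

The \emph{parallel schedule} $S_t=\{1,\dots,M\}$ describes $M$ machines that communicate for $k$ rounds. Schedules with $|S_t|=1$ describe minibatch methods, whose message is the state of their memory. In particular, a streaming algorithm that makes $p$ passes over the rows with $S$ bits of memory gives a batch algorithm with $M=2$, $k=2p$ and $C=2pS$.

Our hard instance is a consistent Gaussian system with slightly perturbed entries.

\begin{assumption}\label{asm}
Let $x\sim N(0,I_d/d)$. Independently of $x$, let $X_i,G_i\in\R^{B\times d}$ and $\xi_i\in\R^B$, for $i\le M$, have independent standard normal entries. For some $\sigma\in(0,1]$,
\[
A_i=X_i+\sigma G_i,\qquad b_i=X_ix+\sigma\xi_i .
\]
We assume $\theta:=B/d\le 3/4$, and write $\tau=\theta/(1-\theta)$ and $n=MB$.
\end{assumption}

\subsection{Contributions}

Given a schedule, set $\lambda_{0,i}=0$ and
\begin{equation}\label{eq:rec}
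\lambda_{t,i}=
\begin{cases}
\tau\big(1+\sum_{j\ne i}\lambda_{t-1,j}\big), & i\in S_t,\\
\lambda_{t-1,i}, & i\notin S_t,
\end{cases}
\qquad
\Lambda_t(\tau)=1+\sum_{i=1}^M\lambda_{t,i}.
\end{equation}
Our main result is that this recursion gives the error of the best possible algorithm.

\begin{theorem}[Informal]\label{thm:inf1}
On the data of Assumption \ref{asm}, with $d$ large and $\sigma$ small, the least mean squared error of a batch algorithm with $o(d^2)$ bits is $1/\Lambda_k(\tau)+o(1)$. For the parallel schedule it is attained by block Kaczmarz steps with heavy ball momentum.
\end{theorem}

The precise statements are Theorems \ref{thm:lower} and \ref{thm:exact} and Corollary \ref{cor:hbm}. The lower bound is non-asymptotic, so it also yields worst-case results.

\begin{theorem}[Informal]\label{thm:inf2}
In high dimension and with many machines, no algorithm with $o(d^2)$ bits of communication improves the guarantee \eqref{eq:cheb} by more than the factor $2$. Solving square systems to relative error $\epsilon$ takes $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds on two machines, or that many passes over a stream, unless the communication or memory exceeds $d^2/\mathrm{poly}(\kappa/\epsilon)$ bits.
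\end{theorem}

See Corollaries \ref{cor:sharp} and \ref{cor:passes}. Thus, when $\kappa/\epsilon$ is at most a small power of $d$, raising the memory from a few vectors to $d^{1.99}$ bits saves at most a constant factor in the number of passes. To our knowledge, these are the first lower bounds of order $\sqrt\kappa$ on rounds or passes that allow arbitrary computation and enough bits to store an iterate.

\begin{remark}
The schedule may be random, since we can condition on it, but it may not depend on the data. The partition into batches is fixed. Methods that keep forming new batches from rows they have already used, such as the sampling scheme of \cite{BCW} over many epochs, are not covered.
\end{remark}

\subsection{Literature Review}

Table \ref{tab} compares the closest lower bounds.

\begin{table}[ht]
\centering\small
\caption{Lower bounds for least squares and the algorithms to which they apply.}\label{tab}
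\begin{tabular}{lll}
\toprule
Restriction on the algorithm & Conclusion & References\\
\midrule
gradients or matrix--vector products only & order $\sqrt\kappa$ queries & \cite{NY,BHSW}\\
first-order methods, random data & exact limiting error & \cite{PS,CMW}\\
local updates obey a span condition & order $\sqrt\kappa$ rounds & \cite{AS}\\
$o(d^2)$ bits & one round or pass is not enough & \cite{AS,DKS}\\
$o(d^2)$ bits, each row seen once & order $d\log(1/\epsilon)$ rows & \cite{OpenAI}\\
$o(d^2)$ bits, batches revisited & exact error; order $\sqrt\kappa$ rounds & (this paper)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Minibatch momentum.}
Accelerated rates for row sampling are proved in \cite{LW,BCW,GD}. Morwani et al.\ \cite{MMNK} give lower bounds on the tradeoff between batch size and iterations. Those bounds concern particular momentum recursions.

\paragraph{Oracle lower bounds.}
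The $\sqrt\kappa$ barrier for gradient methods goes back to Nemirovski and Yudin \cite{NY}; see \cite{BHSW} for randomized queries. Pedregosa and Scieur \cite{PS} show that momentum is optimal on average among gradient-span methods. Celentano, Montanari and Wu \cite{CMW} show that approximate message passing is optimal among methods that alternate multiplication by the data with coordinatewise maps. Theorem \ref{thm:exact} is a statement of that kind, with a bound on bits replacing the restriction on operations.

\paragraph{Communication and memory.}
The closest work is that of Arjevani and Shamir \cite{AS}. Their bound for many rounds needs a structural assumption on the vectors that a machine can form, and their bound for unrestricted algorithms covers one round. Dagan, Kur and Shamir \cite{DKS} prove quadratic memory bounds for one pass. Sharan, Sidford and Valiant \cite{SSV}, and more recently \cite{OpenAI}, bound the number of fresh Gaussian rows needed with limited memory. They allow much less noise than we do, but their rows are never revisited.

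\paragraph{Techniques.}
Barnes, Han and \"Ozg\"ur \cite{BHO} derive communication lower bounds from the Fisher information of a transcript and the van Trees inequality, and we adopt that framework. They bound the information in a message by its length. Our Lemma \ref{lem:key} bounds it by the information that \emph{other} batches have already supplied. Its proof uses a weak side observation to decorrelate a posterior, as in \cite{Eldan,EM}. The algorithm that attains our bound is a block form of orthogonal, or vector, approximate message passing \cite{MP,RSF}. What is new is its optimality among unrestricted algorithms.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The condition number of a problem is always that of $A^\T A$. The $N(0,\sigma^2I)$ density in any dimension is $\varphi_\sigma$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

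\section{Preliminaries}

We first attach a Fisher information to each batch, and then collect the facts from probability that we need. In lower bounds on the mean squared error we can fix the seed, so we may take the algorithm to be deterministic.

We repeatedly use integration by parts. If $p$ is a positive $C^1$ density and $Y$ is a $C^1$ vector field, then
\begin{equation}\label{eq:ibp}
\E_p[\operatorname{div}Y+Y\cdot\nabla\log p]=0,
\end{equation}
provided $Y$ and both summands are integrable. In every application below, these quantities are bounded by products of conditional expectations of polynomials in Gaussian variables. They therefore have moments of all orders.

\subsection{The Fisher information of a transcript}

For a possible transcript $\pi$, let $\chi_{i,\pi}(A_i,b_i)\in\{0,1\}$ indicate that each message of batch $i$ in $\pi$ is the one this batch would emit after the earlier messages in $\pi$. Then $\mathbf 1\{\Pi=\pi\}=\prod_i\chi_{i,\pi}(A_i,b_i)$. The batches are independent given $x$, so
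\[
\PP(\Pi=\pi\mid x)=\prod_{i=1}^M a_{i,\pi}(x),\qquad a_{i,\pi}(x)=\E[\chi_{i,\pi}(A_i,b_i)\mid x],
\]
and they remain independent given $(\Pi,x)$. If $\pi$ has positive probability, each $a_{i,\pi}$ is smooth and positive. Define
\begin{equation}\label{eq:score}
s_0=-d\,x,\qquad s_i=\nabla\log a_{i,\Pi}(x)=\E[\sigma^{-1}X_i^\T\xi_i\mid\Pi,x],\qquad J_i=d^{-2}\,\E\|s_i\|^2 .
\end{equation}
The second expression for $s_i$ comes from differentiating $\varphi_\sigma(b_i-X_ix)$ under the integral. Sums over batches always run over $1,\dots,M$.

\begin{lemma}\label{lem:fisher}
The vectors $s_0,s_1,\dots,s_M$ are orthogonal in $L^2$. A message from batch $i$ does not change $s_j$ for $j\ne i$. Every output satisfies
\[
\E\|\hat x-x\|^2\ge\frac1{1+\sum_i J_i}.
\]
\end{lemma}

\begin{proof}
Reveal the messages one at a time, in any order within an iteration. Appending a message from batch $i$ leaves $\chi_{j,\pi}$, and hence $s_j$, unchanged for $j\ne i$. By \eqref{eq:score}, each $s_i$ with $i\ge1$ evolves as a martingale for the filtration generated by $x$ and the messages, and it starts at zero. These martingales move at disjoint times, and $s_0$ is known from the start. This proves orthogonality.

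The sum $s=s_0+\sum_i s_i$ is the gradient of the log density of $x$ given $\Pi$. Hence \eqref{eq:ibp} gives $\E[s^\T(\hat x-x)]=d$. Since $\E\|s\|^2=d^2(1+\sum_iJ_i)$, the bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Lemmas from probability and random matrix theory}

\begin{proposition}[\cite{Eldan,EM}]\label{prop:pin}
Let $x$ be a random vector with moments of all orders, let $Z$ be any random variable, and let $g\sim N(0,I)$ be independent of $(x,Z)$. Put $\Sigma_\gamma=\operatorname{Cov}(x\mid Z,\sqrt\gamma\,x+g)$. Then
\[
\int_0^\infty\E\|\Sigma_\gamma\|_\F^2\,d\gamma\le\E\|x\|^2 .
\]
\end{proposition}

This is the integrated trace of the identity $\frac{d}{d\gamma}\E\Sigma_\gamma=-\E\Sigma_\gamma^2$, applied conditionally on $Z$.

\begin{proposition}\label{prop:rmt}
Let $H$ be an $m\times d$ standard Gaussian matrix.
\begin{enumerate}
\item[(a)] \cite{DS} Each of the events $s_{\max}(H)>\sqrt m+\sqrt d+t$ and, for $m\ge d$, $s_{\min}(H)<\sqrt m-\sqrt d-t$ has probability at most $e^{-t^2/2}$.
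\item[(b)] \cite{HMT} If $|m-d|\ge2$, then $\E\|H^+\|_\F^2=\min\{m,d\}/(|m-d|-1)$.
\item[(c)] \cite{Voi,CS} Let $Q_1,\dots,Q_M$ be independent symmetric $d\times d$ matrices whose laws are invariant under orthogonal conjugation. Suppose they have a deterministic spectral distribution of mean zero that does not depend on $d$. If $l\ge1$ and adjacent indices among $i_1,\dots,i_l$ differ, then $d^{-1}\E\tr(Q_{i_1}\cdots Q_{i_l})\to0$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

By (a), if $n/d\to\rho>1$, the condition number of our instance converges in probability to
\begin{equation}\label{eq:kappa}
\kappa_\rho=\Big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\Big)^2,\qquad\text{for which}\qquad \frac{\sqrt{\kappa_\rho}-1}{\sqrt{\kappa_\rho}+1}=\frac1{\sqrt\rho}.
\end{equation}
The next lemma lets us pass between the planted vector $x$ and the minimizer $x^*$.

\begin{lemma}\label{lem:ls}
If $n\ge d+2$, then $\E\|x^*-x\|^2\le\sigma^4+2\sigma^2d/(n-d-1)$. If $B\le d-2$, then $\E\|A_i^+(b_i-A_ix)\|^2\le\sigma^4+2\sigma^2B/(d-B-1)$.
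\end{lemma}

\begin{proof}
Stack the batches. Given $A$, the entries of $G$ are independent and normal, with variance $1/(1+\sigma^2)$ and means $\sigma A/(1+\sigma^2)$. Hence
\[
b-Ax=\sigma(\xi-Gx)=-\frac{\sigma^2}{1+\sigma^2}Ax+\sigma\zeta,
\]
where, given $(A,x)$, the vector $\zeta$ is centered with covariance at most $(1+\|x\|^2)I$. Therefore $\E\|A^+(b-Ax)\|^2\le\sigma^4+2\sigma^2\E\|A^+\|_\F^2$. Now apply Proposition \ref{prop:rmt}(b). The same argument applies to a single batch.
\end{proof}

\section{Main results}

We begin with the key lemma. It says that a batch of $\theta d$ rows can supply at most about a fraction $\theta$ of the total Fisher information, however often it has spoken. To say more, it must first hear more from the other batches. The error term is
\begin{equation}\label{eq:eta}
\eta=\sigma^{-4}\Big(\frac{C+d}{d^2}\Big)^{1/5}.
\end{equation}

\begin{lemma}\label{lem:key}
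There is an absolute constant $K_0$ such that, under Assumption \ref{asm} and if $\eta\le1$, every batch algorithm with at most $C$ bits satisfies
\[
J_i\le(\tau+K_0\eta)\Big(1+\sum_{j\ne i}J_j\Big),\qquad i=1,\dots,M.
\]
\end{lemma}

\begin{proof}
Formula \eqref{eq:score} expresses $s_i$ as the conditional mean of a vector of length about $d/\sigma$. We will replace that vector by a much shorter one. Fix $i$, and write $X,G,\xi,y$ for $X_i,G_i,\xi_i,b_i$. Put $r=(y-Xx)/\sigma^2=\xi/\sigma$.

\medskip\noindent\emph{Step 1: a side observation.}
Let $u=\sqrt\gamma\,x+g$, with $g\sim N(0,I)$ independent of everything else. It is used only in the analysis. Write $\av{\cdot}$ for expectation given $(\Pi,u,X,y)$, and set
\[
\bar x=\av{x},\qquad z=x-\bar x,\qquad \Sigma=\av{zz^\T},\qquad e=\tr\Sigma,\qquad c=\frac1{e+\sigma^2}\le\sigma^{-2}.
\]
By Proposition \ref{prop:pin}, we can fix $\gamma\in(0,\eta d]$ such that
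\begin{equation}\label{eq:pinned}
\E\|\Sigma\|_\F^2\le(\eta d)^{-1}.
\end{equation}
Let $\psi_\pi(X,y)=\E_G\,\chi_{i,\pi}(X+\sigma G,y)$. For each $(\pi,y)$, this function of $X$ is either identically zero or smooth and positive. The joint density of $(\Pi,u,x,X,y)$ is
\begin{equation}\label{eq:joint}
w(\pi,u,x)\,\varphi_1(X)\,\psi_\pi(X,y)\,\varphi_\sigma(y-Xx),
\end{equation}
where $w=\varphi_{1/\sqrt d}(x)\,\varphi_1(u-\sqrt\gamma x)\prod_{j\ne i}a_{j,\pi}(x)$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(\Pi,u,x)$, and let
\[
h=\nabla_x\log w=s_0+\sqrt\gamma\,g+\sum_{j\ne i}s_j .
\]
Then $h$ is $\mathcal F$-measurable and $s_i=\E[X^\T r\mid\mathcal F]$. Lemma \ref{lem:fisher} gives
\begin{equation}\label{eq:h}
\E[h^\T s_i]=0,\qquad d^2\le\E\|h\|^2\le d^2\Big(1+\eta+\sum_{j\ne i}J_j\Big).
\end{equation}

\medskip\noindent\emph{Step 2: integration by parts in $X$.}
The posterior density defining $\av{\cdot}$ is proportional to $w\,\varphi_\sigma(y-Xx)$. It does not involve $\psi_\pi$, and it is smooth in $X$. Since $\nabla_X\log\varphi_\sigma(y-Xx)=rx^\T$,
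\begin{equation}\label{eq:der}
\frac{\partial\bar x}{\partial X_{lm}}=\av{z\,r_lx_m},\qquad \nabla_Xe=\av{(\|z\|^2-e)\,rx^\T},\qquad\nabla_Xc=-c^2\,\nabla_Xe .
\end{equation}
Condition on $(\Pi,u,x,y)$. By \eqref{eq:joint}, the gradient of the log density of $X$ is $-X+F+rx^\T$, where $F=\nabla_X\log\psi_\Pi(X,y)$. For a fixed $v\in\R^d$, consider the matrix field $Y=c\,Xvz^\T$. With $q=z^\T x$, formula \eqref{eq:der} gives
\begin{align*}
\operatorname{div}_XY&=cB\,v^\T z-c\,(Xv)^\T\av{qr}+(Xv)^\T(\nabla_Xc)z,\\
Y\cdot(-X+F+rx^\T)&=c\,(Xv)^\T(-Xz+Fz+qr).
\end{align*}
We have $\av q=e$ and $-Xz=\sigma^2(r-\av r)$. So, with $\tilde q=q-e$,
\[
c\,(qr-\av{qr}-Xz)=r-\av r+c\,(\tilde qr-\av{\tilde qr}).
\]
Apply \eqref{eq:ibp} for each $v$ and average over $y$. The result is
\begin{equation}\label{eq:rep}
s_i=\E[V-\Delta\mid\mathcal F],\qquad V=X^\T\av r-cBz,
\end{equation}
where
\[
\Delta=c\,X^\T(\tilde qr-\av{\tilde qr})+X^\T Wz,\qquad W=cF+\nabla_Xc .
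\]

\medskip\noindent\emph{Step 3: the remainder is small.}
This is the only step that uses the bound on $C$. We claim that
\begin{equation}\label{eq:rem}
\E\|\Delta\|^2=O(\eta^2d^2).
\end{equation}
Differentiating the Gaussian convolution gives $\sigma F=\E[G\mid\Pi,X,y]$. This is the mean of a standard Gaussian conditioned on an event of probability $\psi:=\psi_\Pi(X,y)$. By Jensen's inequality, $\exp(H\cdot\sigma F)\le\exp(\|H\|_\F^2/2)/\psi$ for every matrix $H$. Taking $H=\sigma F$ yields
\[
\sigma^2\|F\|_\F^2\le2\log(1/\psi).
\]
There are at most $2^C$ transcripts, and $\PP(\Pi=\pi\mid X,y)\le\psi_\pi(X,y)$. Hence $\PP(\psi\le2^{-C-t})\le2^{-t}$ for all $t\ge0$.

Combine this with Proposition \ref{prop:rmt}(a) and the conditional Jensen inequality. In $L^p$, for each fixed $p$:
\begin{itemize}
\item $\|x\|$, $\|\bar x\|$, $\|z\|$, $e$ and $\tilde q$ are $O(1)$;
\item $\|X\|$, $\|\xi\|$, $\sigma\|F\|$ and $\sigma\|\nabla_Xe\|_\F$ are $O(\sqrt d)$;
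\item $\sigma\|F\|_\F$ is $O(\sqrt{C+1})$.
\end{itemize}
Thus $\|W\|=O(\sigma^{-5}\sqrt d)$ and $\|W\|_\F=O(\sigma^{-5}\sqrt{C+d})$ in $L^p$. The matrix $W$ is a function of $(\Pi,u,X,y)$, so
\[
\av{\|Wz\|^2}=\tr(W^\T W\Sigma)\le\|W\|\,\|W\|_\F\|\Sigma\|_\F .
\]
H\"older's inequality, \eqref{eq:pinned} and \eqref{eq:eta} now give
\[
\E\|X^\T Wz\|^2=O\Big(\sigma^{-10}\,d\,\sqrt{(C+d)/\eta}\Big)=O(\eta^2d^2).
\]
For the other term, note that $\tilde q=\|x\|^2-\av{\|x\|^2}-\bar x^\T z$. Therefore
\[
\E\tilde q^2\le2\operatorname{Var}(\|x\|^2)+2\,\E\big[\|\bar x\|^2\|\Sigma\|_\F\big]=O\big((\eta d)^{-1/2}\big).
\]
We have $\|X\|\le3\sqrt d$ and $\|\xi\|\le3\sqrt d$ outside an event of probability $2\exp(-d/2)$. Treating that event by the Cauchy--Schwarz inequality,
\[
\E\|c\,X^\T(\tilde qr-\av{\tilde qr})\|^2\le\sigma^{-6}\,\E\big[\|X\|^2\|\xi\|^2\tilde q^2\big]=O\big(\sigma^{-6}d^2(\eta d)^{-1/2}\big).
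\]
This is $O(\eta^2d^2)$, because $\eta^5\ge\sigma^{-20}/d$. The claim \eqref{eq:rem} follows.

\medskip\noindent\emph{Step 4: integration by parts in $x$.}
The gradient of the log posterior density is $h+X^\T r$. By \eqref{eq:ibp},
\[
\av{h+X^\T r}=0,\qquad\av{z^\T(h+X^\T r)}=-d .
\]
The first identity gives $V=-\av h-cBz$. Put
\[
\nu=-\av{z^\T X^\T r}=\av{\|\xi-\av\xi\|^2}\le\av{\|\xi\|^2},\qquad D=d-\nu .
\]
The second identity then reads $\av{z^\T h}=-D$. Using $ce\le1$, and the Cauchy--Schwarz inequality for the last bound,
\[
\av{\|V\|^2}\le\|\av h\|^2+cB^2,\qquad
\av{V^\T h}=-\|\av h\|^2+cBD,\qquad
\av{\|h\|^2}\ge\|\av h\|^2+cD^2 .
\]
We take the combination in which $\|\av h\|^2$ cancels. Since $B=\tau(d-B)$,
\begin{align*}
\av{\|V\|^2+(1-\tau)V^\T h-\tau\|h\|^2}
&\le c\,(B-\tau D)(B+D)\\
&=c\tau(\nu-B)\big(d-(\nu-B)\big)\\
&\le\sigma^{-2}\tau d\,\big\langle\,\big|\|\xi\|^2-B\big|\,\big\rangle .
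\end{align*}
As $\tau\le3$, the right side has expectation at most $3\sigma^{-2}d\sqrt{2B}=O(\eta d^2)$.

By \eqref{eq:h}, \eqref{eq:rep} and \eqref{eq:rem}, we have $|\E[V^\T h]|=|\E[\Delta^\T h]|=O(\eta)\,\E\|h\|^2$. It follows that $\E\|V\|^2\le(\tau+O(\eta))\,\E\|h\|^2$. Finally, \eqref{eq:rep} gives
\[
\E\|s_i\|^2\le\E\|V-\Delta\|^2\le(\tau+O(\eta))\,\E\|h\|^2,
\]
and the upper bound in \eqref{eq:h} completes the proof.
\end{proof}

Our main lower bound now follows by induction on the iterations.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{asm}, suppose that $\eta\le1$ in \eqref{eq:eta}. For every schedule, every batch algorithm with $k$ iterations and at most $C$ bits satisfies
\[
\E\|\hat x-x\|^2\ge\frac1{\Lambda_k(\tau+K_0\eta)} .
\]
\end{theorem}

\begin{proof}
Let $J_{t,i}$ be the value of $J_i$ for the transcript of the first $t$ iterations, so that $J_{0,i}=0$. If $i\notin S_t$, then $J_{t,i}=J_{t-1,i}$.

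If $i\in S_t$, consider the algorithm that runs $t-1$ iterations and then emits only the message of batch $i$. By Lemma \ref{lem:fisher}, its Fisher informations are $J_{t,i}$ for batch $i$ and $J_{t-1,j}$ for $j\ne i$. Lemma \ref{lem:key} gives
\[
J_{t,i}\le(\tau+K_0\eta)\Big(1+\sum_{j\ne i}J_{t-1,j}\Big).
\]
By induction, $J_{t,i}$ is bounded by the solution of \eqref{eq:rec} with $\tau+K_0\eta$ in place of $\tau$. The error bound of Lemma \ref{lem:fisher} finishes the proof.
\end{proof}

\subsection{Momentum attains the bound}

Each batch keeps a vector $p_{t,i}$, with $p_{0,i}=0$. If $i\notin S_t$, the vector is unchanged. If $i\in S_t$, the batch computes
\begin{equation}\label{eq:alg}
y=\frac{\sum_{j\ne i}p_{t-1,j}}{1+\sum_{j\ne i}\lambda_{t-1,j}},\qquad
p_{t,i}=\lambda_{t,i}\Big(y+\frac1\theta A_i^+(b_i-A_iy)\Big)
\end{equation}
and emits $p_{t,i}$. This is an over-relaxed block Kaczmarz step from an average that leaves out the batch's own last message. The iterate is $x_t=\sum_ip_{t,i}/\Lambda_t$, where $\Lambda_t=\Lambda_t(\tau)$.

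\begin{theorem}\label{thm:exact}
Fix $M$, a rational $\theta\in(0,3/4]$ and a schedule with $k$ iterations. Let $d\to\infty$ and $\sigma\to0$, with a budget satisfying $d\log^2d\le C=o(\sigma^{20}d^2)$. Then
\[
\inf\E\|\hat x-x\|^2\longrightarrow\frac1{\Lambda_k(\tau)},
\]
where the infimum is over all batch algorithms with this schedule and budget. The limit is attained by \eqref{eq:alg} with $O(\log d)$ bits per entry. If $n>d$, the same holds with $x^*$ in place of $x$.
\end{theorem}

\begin{proof}
Since $\eta\to0$ and $\Lambda_k$ is a polynomial, Theorem \ref{thm:lower} gives the lower bound.

For the upper bound, first run \eqref{eq:alg} exactly, with $b_i$ replaced by $A_ix$. Let $Q_i=\tau(I-A_i^+A_i/\theta)$. Its eigenvalues are $-1$ and $\tau$, with multiplicities $B$ and $d-B$. Hence
\begin{equation}\label{eq:Q}
\tr Q_i=0,\qquad Q_i^2=\tau I+(\tau-1)Q_i .
\end{equation}
For $i\in S_t$, the errors $v_{t,i}=\lambda_{t,i}x-p_{t,i}$ satisfy
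\[
v_{t,i}=Q_i\Big(x+\sum_{j\ne i}v_{t-1,j}\Big).
\]
For a word $\omega=i_1\cdots i_l$, write $Q_\omega=Q_{i_1}\cdots Q_{i_l}$. By induction, there is a set $\Omega_{t,i}$ of distinct words, each beginning with $i$ and having no equal adjacent letters, such that
\[
v_{t,i}=\sum_{\omega\in\Omega_{t,i}}Q_\omega x,\qquad\lambda_{t,i}=\sum_{\omega\in\Omega_{t,i}}\tau^{|\omega|}.
\]
Let $\Omega$ consist of the empty word and all words in the sets $\Omega_{k,i}$. Then $\Lambda_k(x-x_k)=\sum_{\omega\in\Omega}Q_\omega x$ and $\Lambda_k=\sum_{\omega\in\Omega}\tau^{|\omega|}$.

For words without equal adjacent letters, we claim that
\[
d^{-1}\E\tr(Q_\omega^\T Q_{\omega'})\longrightarrow\tau^{|\omega|}\,\mathbf 1\{\omega=\omega'\}.
\]
This is trivial if both words are empty. If exactly one is empty, or their first letters differ, it is Proposition \ref{prop:rmt}(c). If both begin with $i$, expand the middle factor $Q_i^2$ by \eqref{eq:Q}. The term containing $Q_i$ tends to zero by the same proposition, and the other term is handled by induction on the length. Since $x$ is independent of the $Q_i$, we obtain $\E\|x_k-x\|^2\to1/\Lambda_k$.

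Now restore $b_i$. By Lemma \ref{lem:ls}, this adds to each update a term that tends to zero in $L^2$. Also clip the entries of each message to $[-d,d]$ and round them to multiples of $1/d$. Clipping is nonexpansive, and its effect on the ideal messages tends to zero in $L^2$, because their norms are at most a fixed multiple of $\|x\|$. Rounding changes a message by at most $d^{-1/2}$. The number of updates is fixed and $\|Q_i\|\le3$, so the limit is unchanged. The statement about $x^*$ follows from Lemma \ref{lem:ls}.
\end{proof}

For the parallel schedule, this optimal algorithm is a heavy ball iteration.

\begin{corollary}\label{cor:hbm}
Take the parallel schedule with $n>d$, and put $R=(M-1)\tau=(n-B)/(d-B)$. Then
\begin{equation}\label{eq:par}
\Lambda_t=1+\frac M{M-1}\,(R+R^2+\dots+R^t).
\end{equation}
The iterates of \eqref{eq:alg} are those of \eqref{eq:hbm}, started at $x_0=0$, for the objective $\frac12\sum_i\|A_i^+(A_ix-b_i)\|^2$, with
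\[
\alpha_t=\frac{\Lambda_t}{(1-\theta)\Lambda_{t+1}},\qquad\beta_0=0,\qquad\beta_t=\frac{R\,\Lambda_{t-1}}{\Lambda_{t+1}}\quad(t\ge1).
\]
\end{corollary}

\begin{proof}
By symmetry $\lambda_{t,i}=\lambda_t=\tau+R\lambda_{t-1}$. This gives \eqref{eq:par}, and $\Lambda_{t+1}=(1+R)\Lambda_t-R\Lambda_{t-1}$ for $t\ge1$. Put $p_t=\sum_ip_{t,i}$ and $g_i=A_i^+b_i/(1-\theta)$. Then \eqref{eq:alg} reads
\begin{equation}\label{eq:p}
p_{t,i}=Q_i(p_{t-1}-p_{t-1,i})+(\lambda_t/\tau)\,g_i .
\end{equation}
Multiply by $Q_i-(\tau-1)I$, and use \eqref{eq:Q} and $Q_ig_i=-g_i$. This yields
\[
Q_ip_{t,i}=(\tau-1)p_{t,i}+\tau(p_{t-1}-p_{t-1,i})-\lambda_tg_i .
\]
Substitute this into \eqref{eq:p} at time $t+1$ and sum over $i$. Since $\lambda_t+\lambda_{t+1}/\tau=\Lambda_t$, we find
\[
p_{t+1}=(1+R)p_t-Rp_{t-1}+\frac{\Lambda_t}{1-\theta}\sum_iA_i^+(b_i-A_ix_t),\qquad t\ge1 .
\]
Dividing by $\Lambda_{t+1}$ gives the claim. The first step is $p_1=\sum_ig_i$.
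\end{proof}

\begin{remark}
Both $\beta_t$ and the optimal decay factor of the squared error converge to $1/R$. As $M$ grows with $n/d$ fixed, $1/R\to d/n$. By \eqref{eq:kappa}, this is Polyak's momentum parameter.
\end{remark}

The recursion also determines what can be done with one batch per iteration.

\begin{corollary}\label{cor:mini}
Suppose that $|S_t|=1$ for all $t$. Then $\Lambda_k$ is maximized by the cyclic order. For $k\le M$, its maximum is $(1-\theta)^{-k}$. If $1<\rho:=n/d<2$, then for every order and every $k$,
\[
\Lambda_k\le\frac1{\rho-1}\Big(\frac\rho{2-\rho}\Big)^{1+k/(M-1)}.
\]
\end{corollary}

\begin{proof}
By induction, the $\lambda_{t,i}$ are nondecreasing in $t$. If $S_t=\{i\}$, then $\lambda_{t,i}=\tau(\Lambda_t-\lambda_{t,i})$, so $\lambda_{t,i}=\theta\Lambda_t$. Different batches were last visited at different times. Therefore
\[
\Lambda_t\le1+\theta\sum_{l=0}^{\min\{M,t\}-1}\Lambda_{t-l},
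\]
with equality for the cyclic order. As $\theta<1$, the first two claims follow by induction.

For the last claim, put $a=(\rho/(2-\rho))^{1/(M-1)}$. By convexity, $\theta\sum_{l=0}^{M-1}a^{-l}\le\rho(1+a^{-(M-1)})/2=1$. The sequence $U_t=(a^{t+M-1}-1)/(\rho-1)$ is nonnegative for $t\ge1-M$, and it satisfies $U_t\ge1+\theta\sum_{l=0}^{M-1}U_{t-l}$. Hence $\Lambda_t\le U_t$ for $t\ge1$, again by induction.
\end{proof}

\begin{remark}
As $\rho\downarrow1$, we have $\rho-1\sim4/\sqrt{\kappa_\rho}$. In the regime of Theorem \ref{thm:exact}, reaching error $\epsilon\le\kappa_\rho^{-1/2}$ therefore takes $kB=\Omega(d\sqrt{\kappa_\rho}\log(1/\epsilon))$ row accesses. On these matrices, that is the order used by accelerated randomized Kaczmarz \cite{LW}.
\end{remark}

\subsection{Worst-case problems}

Call an algorithm \emph{$\epsilon$-accurate} on a class of matrices if $\E\|\hat x-x^*\|^2\le\epsilon^2\|x^*\|^2$ for every $A$ in the class and every $b$. The expectation is over the seed. Two observations connect this notion with Theorem \ref{thm:lower}.

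First, the output is known to all batches, so we can restart with right-hand side $b-A\hat x$ and a fresh seed. Using $\ell$ runs gives an $\epsilon^\ell$-accurate algorithm with $\ell k$ iterations and $\ell C$ bits.

Second, when estimating the planted vector we project the final output onto the ball of radius $2$. This does not increase the error if $\|x\|\le2$, which fails with probability at most $e^{-d/2}$. Afterwards, any exceptional event of probability $\delta$ contributes only $O(\sqrt\delta)$ to the mean squared error.

\begin{corollary}\label{cor:sharp}
Let $\kappa>1$, $k\ge1$ and
\[
0<\epsilon<\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .
\]
There are $M$, $\rho>1$ and $c_0>0$ such that the following holds for all large $d$, with $B=\lceil\rho d/M\rceil$. No batch algorithm with $k$ iterations and $C\le c_0d^2$ bits is $\epsilon$-accurate on all $MB\times d$ problems of condition number at most $\kappa$.
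\end{corollary}

\begin{proof}
By \eqref{eq:kappa}, we can choose $R>\rho>1$ with $\kappa_\rho<\kappa$ and $\epsilon^2R^k<1$. Choose $M$ so large that $\rho/M<3/4$ and $(\rho-\rho/M)/(1-\rho/M)<R$. Choose $\ell$ so large that
\[
11\,\epsilon^{2\ell}\Big(1+2\sum_{l=1}^{\ell k}R^l\Big)<1 .
\]
By Lemma \ref{lem:ls}, we can fix $\sigma$ so that $\E\|x^*-x\|^2\le\epsilon^{2\ell}$ for large $d$. In particular, $\E\|x^*\|^2\le4$.

Suppose the algorithm exists. Allowing empty messages, we may assume that its schedule is parallel. Run it $\ell$ times on the data of Assumption \ref{asm}. The condition number is at most $\kappa$ with probability tending to one, so $\E\|\hat x-x\|^2\le10\epsilon^{2\ell}+o(1)$. On the other hand, if $c_0$ is small and $d$ is large, the restarted algorithm has $\eta\le1$ and $(M-1)(\tau+K_0\eta)\le R$. Theorem \ref{thm:lower} and \eqref{eq:par} then give $\E\|\hat x-x\|^2>11\epsilon^{2\ell}$, a contradiction.
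\end{proof}

Our last result needs only two machines and lets $\kappa$ grow with the dimension. It holds for square, and hence consistent, systems.

\begin{corollary}\label{cor:passes}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\epsilon\le1/2$, and let $N$ be even, with
\[
S+N\le(\epsilon/\kappa)^{44}N^2 .
\]
Consider an algorithm that is $\epsilon$-accurate on all $N\times N$ systems of condition number at most $\kappa$.
\begin{enumerate}
\item[(a)] If two machines each hold half of the rows and exchange at most $S$ bits, the algorithm needs at least $c_0\sqrt\kappa\log(1/\epsilon)$ rounds.
\item[(b)] If it reads the rows as a stream with $S$ bits of memory, it needs at least $c_0\sqrt\kappa\log(1/\epsilon)$ passes.
\end{enumerate}
\end{corollary}

\begin{proof}
In (b), we may assume that there are at most $\sqrt\kappa\log(1/\epsilon)$ passes. In both cases we then have a two-batch algorithm with $C\le2\sqrt\kappa\log(1/\epsilon)\,S$ bits and $k$ parallel iterations. Here $k$ is the number of rounds, or twice the number of passes.

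Let $\omega=K_1/\sqrt\kappa$, for an absolute constant $K_1$ fixed below. We take $\kappa_0$ large, so that $\omega$ is small. Use Assumption \ref{asm} with
\[
M=2,\quad d=\lfloor N/4\rfloor,\quad B=\Big\lceil\frac{(1+10\omega)d}2\Big\rceil,\quad \ell=\Big\lceil\frac{2\log\kappa}{\log(1/\epsilon)}\Big\rceil,\quad\sigma=\epsilon^\ell\in[\epsilon\kappa^{-2},\kappa^{-2}].
\]
Divide $A$ and $b$ by $3\sqrt d$. By Proposition \ref{prop:rmt}(a), the singular values of $A$ then lie in $[\omega,1]$, except with probability $2\exp(-\omega^2d/2)$.

We turn \eqref{eq:ls} into a square system by splitting the classical augmented system \cite{Bjorck} between the machines. The unknowns are $v,w\in\R^d$ and $r=(r_1,r_2)\in\R^{2B}$, and the equations are
\[
\begin{aligned}
\text{first machine:}&\quad \omega r_1+A_1v=b_1,\qquad A_1^\T r_1-w=0,\\
\text{second machine:}&\quad \omega r_2+A_2v=b_2,\qquad A_2^\T r_2+w=0 .
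\end{aligned}
\]
Each machine can form its rows from its own batch. If the two zeros are replaced by vectors $g_1$ and $g_2$, the unique solution is
\[
r=(A^+)^\T(g_1+g_2)+\omega^{-1}(I-AA^+)b,\qquad v=A^+(b-\omega r),\qquad w=A_1^\T r_1-g_1 .
\]
Thus, outside the exceptional event, the coefficient matrix has norm $O(1)$ and its inverse has norm $O(1/\omega)$. When $g_1=g_2=0$, we have $v=x^*$. Pad the system to size $N$ with an identity block, shared equally between the machines. For a suitable absolute $K_1$, its condition number is at most $\kappa$.

Apply $\ell$ runs of the algorithm and keep the $v$ component. The solution of the square system has norm $O(\|b\|/\omega)$, and $\E\|b\|^2=O(1)$. The exceptional events are negligible, because $N\ge(\kappa/\epsilon)^{44}$. Together with Lemma \ref{lem:ls}, this gives
\[
\E\|\hat x-x\|^2=O(\sigma^2/\omega^2),
\]
which is at most $\omega\sigma$ for large $\kappa_0$, since $\sigma\le\kappa^{-2}$.

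We now apply the lower bound. The restarted algorithm has
\[
\eta^5=\frac{\ell C+d}{\sigma^{20}d^2}=O(\kappa^{-7/2}\log\kappa).
\]
So, for large $\kappa_0$, we have $\eta\le1$ and $K_0\eta\le\omega$. Also $\tau\le1+21\omega$. Theorem \ref{thm:lower} and \eqref{eq:par} yield
\[
\E\|\hat x-x\|^2\ge\Big(1+2\sum_{l=1}^{\ell k}(1+22\omega)^l\Big)^{-1}\ge\omega\exp(-22\,\omega\ell k).
\]
Comparing the two bounds gives $22\,\omega k\ge\log(1/\epsilon)$. Both claims follow with $c_0=\min\{1,1/(44K_1)\}$.
\end{proof}

\section{Conclusion}

We found the exact limiting error of the best algorithm with subquadratic memory or communication on Gaussian least squares problems, and showed that momentum attains it. The $\sqrt\kappa$ barrier therefore comes from the movement of data, and it persists under arbitrary local computation. The proof reduces to one inequality: a batch of $\theta d$ rows cannot supply much more than a fraction $\theta$ of the Fisher information in a short transcript.

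Several questions remain. The exponents $20$ and $44$ were not optimized, and the bound on passes may hold for $\kappa$ as large as about $d^2$. We do not know how to treat batches that are redrawn from the same rows at every iteration, because the rows then lose their conditional independence. We also do not know whether order $d\sqrt\kappa$ bits are necessary when the number of rounds is unlimited. Finally, a version of Lemma \ref{lem:key} for non-Gaussian signals could extend the known limits of message passing to all algorithms with subquadratic memory.

\end{document}
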